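# Robustifying a Transformer Costs Two Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

To *robustify* a next-token predictor is to replace it by a model that generates almost the same distribution and whose quantal best responses have low regret on every sequence. Mohri, Sanford, Schneider, Vodrahalli and Wu showed that four extra layers suffice to robustify a transformer with regret $\tilde O(T^{-1/2})$. We show that, for finite-precision transformers with unrestricted token-wise maps, the optimal worst-case overhead is two layers.

Our main result is an unconditional lower bound. There is a one-layer transformer, of dimension $m$ over an alphabet $\Theta$, all of whose two-layer robustifications with $B$ bits per token have regret $\Omega(B^{-1/2})$. This holds however long the horizon is, as long as $B$ is below a constant fraction of $|\Theta|m$. Both the rate and the threshold are tight up to logarithmic factors. Two extra layers always suffice, with an additive increase in dimension. With no extra layer, the regret can be constant at every depth.

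## 1 Introduction

A model that predicts the next token well can be used to make decisions: treat its prediction as a belief and play a smoothed best response. This works on sequences drawn from the model's distribution. An adversary, however, may be able to make the decision maker do much worse than a fixed action.

Mohri et al. (2026) showed that this can be repaired at almost no statistical cost. Every model $\mathcal M_0$ is close in total variation to a model $\mathcal M$ with regret $\tilde O(T^{-1/2})$ on all sequences. They also bounded the architectural cost. If $\mathcal M_0$ is a transformer with $L$ layers, their Theorem 5.1 implements the repair with $L+4$ layers and an additive increase in dimension. How many of these layers are needed? Can width replace them?

The natural way to robustify a model is to have it keep score of its own past predictions. This runs into a mismatch of positions. The prediction for round $t$ is computed at position $t-1$, while the outcome arrives at position $t$. One attention layer can bring the two together, and a second can add up the results.

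A shallower model has many other options. It could recompute old predictions, sketch them, check a sample of them, or ignore the internals of $\mathcal M_0$ altogether. We prove that no such shortcut works in general, unless the width is multiplied by roughly the size of the alphabet.

### 1.1 Our Results

Let $A$ be the action set, $\Theta$ the alphabet, and $m$ the dimension of $\mathcal M_0$. The *size* $B$ of a transformer is its dimension times its precision, up to a constant. We allow a prompt before the $T$ decision rounds. Mohri et al. treat the case of an empty prompt.

- Two extra layers and $O(|A|)$ extra dimensions give regret $\tilde O(T^{-1/2})$ **(Theorem 3.2)**.

- Our main result is that one extra layer does not suffice. For an explicit one-layer $\mathcal M_0$, every two-layer robustification of size $B\le c\min\{|\Theta|m,T\}$ has regret $\Omega(B^{-1/2})$ **(Theorem 4.1)**. With an empty prompt and the dimension budget of Mohri et al., the regret is at least $1/\mathrm{polylog}(T)$ **(Corollary 4.2)**.

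- This lower bound is tight in two ways. One extra layer always achieves regret $\tilde O(B^{-1/2})$ using $B$ extra bits. It achieves $\tilde O(T^{-1/2})$ at dimension $O(|\Theta|m)$ **(Theorem 4.4)**.

- For every $L$, there is a prompted $L$-layer model whose small $L$-layer robustifications all have constant regret **(Theorem 5.1)**.

These results have two limits. First, Theorem 4.1 concerns $L=1$. This rules out a general $L+1$ theorem, but we do not know whether the second extra layer is necessary for each $L\ge2$.

Second, we allow arbitrary token-wise maps, which strengthens the lower bounds and simplifies the constructions. Mohri et al. keep their maps shallow and compute the quantal response with attention. We compute it token-wise, and we do not claim that our maps are shallow ReLU networks.

### 1.2 Related Work

**Transformers and Regret.** The robustification problem is due to Mohri et al. (2026). Their impossibility result restricts the context length, whereas our models see the whole history. Park et al. (2025) and Park and Ozdaglar (2026) study single attention layers trained to minimize regret, with no distribution to preserve. We know of no earlier lower bound on the depth or width needed for robustification. Our upper bounds use potential-based forecasting (Cesa-Bianchi and Lugosi, 2006) and the averaging over restarts of Schneider and Vodrahalli (2024).

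**Lower Bounds for Transformers.** Sanford et al. (2023) and Peng et al. (2024) derive one-layer lower bounds from two-party communication. Bhattamishra et al. (2024) explain why that simulation fails for two layers. Chen, Peng and Wu (2024) proved the first unconditional bounds for multi-layer decoders, for worst-case function composition. Later work treats hybrid attention (Ye et al., 2026) and sparse attention in the average case (Ding, 2026).

Our Theorem 5.1 is an application of the method of Chen, Peng and Wu. Theorem 4.1 needs a different argument. After one layer, the decision tokens may already hold every prediction and every outcome, so a bottleneck between the prompt and those tokens is not enough.

**Estimating Correlations.** Two parties who exchange $B$ bits cannot detect a correlation much below $B^{-1/2}$ (Chakrabarti and Regev, 2012; Hadar et al., 2019). Girish et al. (2023) give a martingale proof. Our Lemma 4.3 proves the same bound when the holders of one string also see all earlier bits of the other. Its first step is a known reduction from biased coins to first-order terms by random restriction (Chattopadhyay et al., 2019; Agrawal, 2020).

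## 2 Model and Preliminaries

**Notation.** We write $x_{<j}=(x_1,\dots,x_{j-1})$. A *sign* is an element of $\{-1,1\}$. Entropy $H$ and mutual information $I$ are in nats unless stated otherwise. Proofs appear in Appendix A.

### 2.1 Next-Token Prediction and Regret

A sequence consists of a prompt $\theta_{1-N},\dots,\theta_0$ followed by states $\theta_1,\dots,\theta_T$, all in a finite alphabet $\Theta$. A model $\mathcal M$ maps each prefix to a distribution for the next token. It induces a distribution $D(\mathcal M)$ on sequences, which need not have full support. We write $D_0=D(\mathcal M_0)$ and $D=D(\mathcal M)$.

Fix a utility $U:A\times\Theta\to[-1,1]$ with $|A|\ge2$, extended linearly in both arguments. The quantal best response $\mathrm{QBR}(\mu)$ plays $a$ with probability proportional to $\exp(U(a,\mu)/\eta)$. Unless stated otherwise, $\eta=T^{-1/2}$. Since $\mathrm{QBR}(\mu)$ maximizes $U(\pi,\mu)+\eta H(\pi)$,
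$$U(\mathrm{QBR}(\mu),\mu)\ge\max_aU(a,\mu)-\eta\ln|A|.\tag{1}$$
In round $t$ the decision maker plays $\pi_t=\mathrm{QBR}(\mathcal M(\theta_{<t}))$. The regret of $\mathcal M$ is
$$\mathrm{Reg}(\mathcal M)=\max_{\boldsymbol\theta}\ \max_{a\in A}\ \frac1T\sum_{t=1}^T\big[U(a,\theta_t)-U(\pi_t,\theta_t)\big].$$

### 2.2 Transformers

A *$p$-bit number* is a multiple of $2^{-p}$ of absolute value at most $2^p$. We assume $T\ge2$ and $p\ge4\log_2(|A|(N+T))$. A fixed start token precedes the sequence.

In a transformer of dimension $m$, the state of each position is a vector of $m$ such numbers. A head forms queries, keys and values from the states. It rounds each weight $\exp\langle\text{query},\text{key}\rangle$ to the nearest $p$-bit number and returns the exact weighted average of the values, or zero if all weights vanish. Appendix B treats floating-point weights.

A head attends to all earlier positions and, optionally, to its own. In each layer, the total query, key and value dimensions are each at most $m$. All token-wise maps, including the embedding and the output map, are arbitrary and may depend on the position.

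Our constructions use two exact heads. A *uniform head* has all scores zero and yields a prefix sum. A *lookup head* gives position $s$ the score $-2p(s-u)^2$, which is an inner product in dimension three, and returns the value at position $u$.

Our lower bounds hold for a larger class.

**Definition 2.1 (Network).** A network of depth $L$ and size $B$ computes $h_i^0=f_i^0(\theta_i)$ and
$$h_i^\ell=f_i^\ell\Big(h_i^{\ell-1},\ \sum_{s\le i}g_{i,s}^\ell(h_i^{\ell-1},h_s^{\ell-1})\Big),\qquad \ell=1,\dots,L.$$
States take at most $2^B$ values, the sum is in an abelian group of order at most $2^B$, and all maps are arbitrary. The prediction of $\theta_{i+1}$ is a function of $i$ and $h_i^L$. The *contribution* of a set of positions to $i$ is the corresponding part of the sum.

A transformer is a network of size $O(mp)$, because the numerators and denominators of its heads are at most $2m$ sums of $O(p)$ bits each.

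### 2.3 A Betting Problem

Both lower bounds use the same decision problem. The actions are signs, and $\Theta$ contains two *outcome tokens* $\pm1$. We set $U(a,x)=ax$ on outcome tokens and $U(a,\theta)=0$ on all other tokens.

Let $T=2n$. Under $\mathcal M_0$, a random prompt is followed by
$$q_1,x_1,q_2,x_2,\dots,q_n,x_n.$$
The *queries* $q_j$ are uniform and independent. The prompt and $q_j$ determine a sign $y_j$. Given the past, the outcome $x_j$ is a sign with mean $\rho y_j$.

Let $a_j\in[-1,1]$ be the mean action that a model $\mathcal M$ induces just before $x_j$. A model close to $\mathcal M_0$ must usually bet on $y_j$.

**Lemma 2.2.** *Suppose that $80/\sqrt n\le\rho\le1$, $\eta\le T^{-1/2}$ and $d_{\rm TV}(D,D_0)\le1/20$. Then $\frac1n\sum_j\mathbb E_{D_0}[a_jy_j]\ge2/3$.*

The best fixed action earns $|\sum_jx_j|\ge0$. Hence every distribution $P$ on sequences of the above form satisfies
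$$\mathrm{Reg}(\mathcal M)\ge-\frac1{2n}\sum_j\mathbb E_P[a_jx_j].\tag{2}$$

## 3 Robustification with Two Extra Layers

Mohri et al. switch permanently to a fallback model once a regret test fails. Remembering whether this has ever happened takes a layer. We use a rule that depends only on the current regrets of $\mathcal M_0$. It needs the following standard consequence of convexity.

**Lemma 3.1.** *For every mixed action $\pi$ there is a prediction $\mu(\pi)$ such that $U(\mathrm{QBR}(\mu(\pi)),\theta)\ge U(\pi,\theta)-\eta\ln|A|$ for all $\theta$.*

For a horizon $\Delta\le T$ and a failure probability $\delta'$, put
$$\beta=1+2\sqrt\Delta\ln|A|+\sqrt{8\Delta\ln(|A|/\delta')},\qquad \Phi(R)=\psi\Big(\sqrt\Delta\,\ln\sum_ae^{R(a)/\sqrt\Delta}-\beta\Big).$$
Here $\psi(u)=0$ for $u\le0$, and $\psi'(u)=\min\{u/\sqrt\Delta,1\}$ for $u\ge0$. The entries of $\nabla\Phi$ are nonnegative and sum to at most one.

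> **Algorithm 1 (Robustification without switching).** Take $\Delta=T$ and $\delta'=\delta$. Copy $\mathcal M_0$ on the prompt. In round $t$:
> 1. Let $\pi^0_s=\mathrm{QBR}(\mathcal M_0(\theta_{<s}))$ for $s\le t$, and $r_s(a)=U(a,\theta_s)-U(\pi_s^0,\theta_s)$ for $s<t$.
> 2. Let $w_t=\nabla\Phi(r_1+\dots+r_{t-1})$.
> 3. If $w_t=0$, return $\mathcal M_0(\theta_{<t})$. Otherwise return $\mu\big((1-\|w_t\|_1)\pi_t^0+w_t\big)$.

**Theorem 3.2.** *Let $\mathcal M_0$ be a transformer of depth $L$ and dimension $m$, and let $\delta\in(0,1)$. There is a transformer $\mathcal M$ of depth $L+2$, dimension $m+O(|A|)$ and the same precision such that:*

- $\mathrm{Reg}(\mathcal M)=O\big((\log|A|+\sqrt{\log(1/\delta)})/\sqrt T\big)$;
- $d_{\rm TV}(D,D_0)\le\delta$.

## 4 Robustification with One Extra Layer

### 4.1 Impossibility with Small Width

The hard model has two parameters, $K$ and $d$. Its prompt consists of two uniformly random tables $Z,Z':[n]\times[K]\to\{0,1\}^d$, written one bit per token. Queries lie in $[K]$, and
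$$y_j=(-1)^{\langle Z(j,q_j),\,Z'(j,q_j)\rangle},\qquad\rho=80/\sqrt n.$$
Thus $|\Theta|=K+4$ and $N=KdT$. One layer with $2d$ lookup heads computes $y_j$, so $\mathcal M_0$ is a one-layer transformer of dimension $O(d)$.

**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. Let $K,d\ge1/c$, and let $\mathcal M$ be a two-layer network of size $1\le B\le c\min\{Kd,T\}$. At every temperature $\eta\le T^{-1/2}$, either*

1. $d_{\rm TV}(D,D_0)>1/20$, *or*
2. $\mathrm{Reg}(\mathcal M)\ge1/(360\sqrt B)$.

Prompt tokens pay nothing, so we may also count them as decision rounds. This lowers the temperature and divides the regret bound by $Kd+1$. Taking $K=d=\lceil\log^2T\rceil$ and $B=O(\log^3T)$ gives the following.

**Corollary 4.2.** *Let $N=0$ and $|A|=2$. For arbitrarily large $T$ there is a one-layer transformer with $m,|\Theta|=O(\log^2T)$ and the following property. Every two-layer transformer of dimension $O(m+|\Theta|)$ and precision $O(\log T)$ within total variation distance $1/20$ of it has regret $\Omega(\log^{-6}T)$.*

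The dimension in the construction of Mohri et al. is $m+O(|A|^3+|\Theta|)$. Within that budget, one extra layer cannot guarantee regret $T^{-\epsilon}$ for any fixed $\epsilon>0$.

The proof has two parts. First, the position holding $x_j$ does not know $q_j$ when it reads the prompt, and preparing for all $K$ queries would take about $Kd$ bits. So after one layer, the positions after $q_j$ know almost nothing about a typical $y_j$.

Second, the position holding $q_j$ may know $y_j$, but it must add its contribution without seeing $x_j$. Later positions can add more, but they cannot read the running sum or erase it. The next lemma shows that such a sum cannot detect a small correlation between $x$ and $y$. In it, $\mathcal F_j$ represents what is known after query $j$, and $Q$ is the state of the position that reads the sum.

**Lemma 4.3.** *Let $\mathcal F_0\supseteq\dots\supseteq\mathcal F_r$ be $\sigma$-fields on a finite probability space. Let $y_j$ be an $\mathcal F_{j-1}$-measurable sign, and let $\tilde y_j=y_j-\mathbb E[y_j\mid\mathcal F_j]$. For $|\lambda|\le1/8$, let $P_\lambda$ extend the space by signs $x=(x_1,\dots,x_r)$ that, given $\mathcal F_0$, are independent with means $\lambda\tilde y_j$. Suppose that:*

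- *$Q$ is a function of $(\mathcal F_r,x)$ with at most $2^B$ values;*
- *$S=C_0+\dots+C_r$ lies in an abelian group of order at most $2^B$, where $C_0$ is a function of $(\mathcal F_0,Q)$ and each $C_j$ with $j\ge1$ is a function of $(\mathcal F_{j-1},Q,x_{<j})$.*

*Then every function $\phi\in[-1,1]$ of $(\mathcal F_r,x,S)$ satisfies*
$$|\mathbb E_\lambda\phi-\mathbb E_{\lambda'}\phi|\le5\sqrt B\,|\lambda-\lambda'|.$$

The adversary can therefore bias each outcome against $y_j$ by about $B^{-1/2}$, and the model keeps betting on $y_j$.

### 4.2 Robustification with a Larger Width

A wider model can use its one extra layer in two ways. It can check its last $\Delta$ predictions directly, as in the bounded-context algorithm of Mohri et al. It can also recompute the previous position's state for every possible token.

**Theorem 4.4.** *Let $\mathcal M_0$ be a transformer of depth $L\ge1$ and dimension $m$, and let $\delta\in(0,1)$. Each of the following is achieved by a transformer of depth $L+1$ and the same precision, with $d_{\rm TV}(D,D_0)\le\delta$:*

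- *dimension $m+O(\Delta|A|)$ and regret $O\big((\log|A|+\sqrt{\log(T/\delta)})/\sqrt\Delta\big)$, for any $\Delta\in[T]$;*
- *dimension $O(|\Theta|m+|A|)$ and the regret of Theorem 3.2.*

Consider the model of Theorem 4.1 with $T\gg Kd$ and logarithmic precision. From the size of $\mathcal M_0$ (up to a constant) to $B=cKd$, the best two-layer regret is $\tilde\Theta(B^{-1/2})$. It then falls to $\tilde O(T^{-1/2})$ by $B=O(Kd\log T)$.

The exponent $1/2$ is also optimal without a prompt, if large alphabets are allowed. Write each $d$-bit table entry as one token. The proof of Theorem 4.1 is unchanged, and counting the prompt as decision rounds now costs only a factor $K+1$. We may take $K=\lceil\log^2T\rceil$.

## 5 Impossibility with the Same Depth

With no extra layer, a model may be unable to check even one of its past predictions. We let $y_j$ be the result of $L$ dependent lookups that start from $q_j$. Every other position spends a layer learning $q_j$ and stays one lookup behind.

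**Theorem 5.1.** *Let $L,B\ge1$ be integers and let $T\ge12800$ be even. There is a transformer $\mathcal M_0$ of depth $L$, dimension $O(1)$ and precision $O(\log N)$, with prompt length $N=(TLB)^{O(L^2)}$ and alphabet size $(TLB)^{O(L)}$, such that every network $\mathcal M$ of depth $L$ and size $B$ satisfies either*

1. $d_{\rm TV}(D,D_0)>1/20$, *or*
2. $\mathrm{Reg}(\mathcal M)\ge1/4$.

## A Omitted Proofs

We use Pinsker's inequality $\mathrm{KL}\ge2d_{\rm TV}^2$ several times. For two signs, it says that the divergence is at least half the squared difference of the means.

### A.1 Proof of Lemma 2.2

Let $E_i=1-\sum_\theta\sqrt{\mathcal M_0(\theta\mid\theta_{<i})\,\mathcal M(\theta\mid\theta_{<i})}$ be the squared Hellinger distance between the two predictions. Their total variation distance is at most $\sqrt{2E_i}$.

Under $D_0$, the factor $e^{E_i}\sqrt{\mathcal M(\theta_i\mid\theta_{<i})/\mathcal M_0(\theta_i\mid\theta_{<i})}$ has conditional mean $e^{E_i}(1-E_i)\le1$. Hence
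$$\mathbb E_{D_0}\Big[e^{\sum_iE_i}\sqrt{D/D_0}\Big]\le1.$$
The event $D/D_0<1/2$ has $D_0$-probability at most $2d_{\rm TV}(D,D_0)\le0.1$. By Markov's inequality, $\sum_iE_i>4$ has probability at most $0.1+\sqrt2e^{-4}<0.13$.

Let $g_j$ be the probability that $\mathcal M$ gives to $x_j=1$ minus the probability that it gives to $x_j=-1$. Then $a_j=\tanh(g_j/\eta)$. Call $j$ *bad* if $g_jy_j<\rho/2$. At a bad $j$ the two predictions are at distance at least $\rho/4$, so the corresponding $E_i$ is at least $\rho^2/32$.

When $\sum_iE_i\le4$, at most $128/\rho^2\le n/50$ indices are bad. The expected fraction of bad indices is therefore at most $0.15$. Every other index has $a_jy_j\ge\tanh40>0.99$, and $0.85\cdot0.99-0.15>2/3$. ∎

### A.2 Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Let $\mu$ minimize $\eta\ln\sum_ae^{U(a,\mu)/\eta}-U(\pi,\mu)$ over distributions on $\Theta$. The gradient at $\mu$ is $g(\theta)=U(\mathrm{QBR}(\mu),\theta)-U(\pi,\theta)$. First-order optimality and (1) give $g(\theta)\ge\langle g,\mu\rangle\ge-\eta\ln|A|$ for every $\theta$. ∎

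*Proof of Theorem 3.2.* We argue for general $\Delta$ and $\delta'$, since Theorem 4.4 reuses the estimates.

**Implementation.** Run $\mathcal M_0$, and let position $t$ also carry the rounded vector $U(\cdot,\theta_t)$. In layer $L+1$, position $t\ge1$ looks up the rounded $\pi_t^0$ at position $t-1$. It forms a $p$-bit vector $\hat r_t$ with $\|\hat r_t\|_\infty\le2$ and $\|\hat r_t-r_t\|_\infty\le1/T$. Earlier positions store zero. Layer $L+2$ sums these vectors with a uniform head. The output map runs Algorithm 1 with $\hat r$ in place of $r$.

**Regret.** By Lemma 3.1,
$$U(a,\theta_t)-U(\pi_t,\theta_t)\le\hat r_t(a)-\langle w_t,\hat r_t\rangle+\frac2T+\eta\ln|A|.\tag{3}$$
Along a direction $r$ with $\|r\|_\infty\le2$, the argument of $\psi$ has first derivative at most $2$ in absolute value and second derivative at most $4/\sqrt\Delta$. Also $0\le\psi'\le1$, and $\psi'$ is $\Delta^{-1/2}$-Lipschitz. Therefore
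$$\Phi(R+r)\le\Phi(R)+\langle\nabla\Phi(R),r\rangle+4/\sqrt\Delta.$$
We have $\Phi(0)=0$ and $\Phi(R)\ge\max_aR(a)-\beta-\sqrt\Delta/2$. Telescoping from any starting round $u$ gives
$$\sum_{t=u}^{u+\Delta-1}\Big[\hat r_t(a)-\big\langle\nabla\Phi(\hat r_u+\dots+\hat r_{t-1}),\hat r_t\big\rangle\Big]\le\beta+5\sqrt\Delta.\tag{4}$$
For $u=1$ and $\Delta=T$, inequalities (3) and (4) give the regret bound.

**Total variation.** Under $D_0$, the variable $r_t(a)\in[-2,2]$ has conditional mean at most $\eta\ln|A|\le\Delta^{-1/2}\ln|A|$, by (1). Fix $u$, and apply the maximal Azuma–Hoeffding inequality with a union bound over $a$. With probability at least $1-\delta'$, every coordinate of every partial sum in (4) is at most
$$1+\sqrt\Delta\ln|A|+\sqrt{8\Delta\ln(|A|/\delta')}=\beta-\sqrt\Delta\ln|A|.$$
On this event all gradients in (4) vanish. The two models can be coupled to agree until the first round with $w_t\ne0$, so $d_{\rm TV}(D,D_0)\le\delta$. ∎

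### A.3 Proof of Lemma 4.3

**Reduction to unbiased coordinates.** The density of $P_\lambda$ with respect to $P_0$ is $\prod_k(1+\lambda x_k\tilde y_k)$. For $J\subseteq[r]$, let $P^J$ have density $\prod_{k\notin J}(1+2\lambda x_k\tilde y_k)$. For a uniformly random $J$,
$$\mathbb E_J\Big[\mathbb I[j\in J]\prod_{k\notin J}(1+2\lambda x_k\tilde y_k)\Big]=\frac12\prod_{k\ne j}(1+\lambda x_k\tilde y_k).$$
It follows that
$$\frac{d}{d\lambda}\mathbb E_\lambda\phi=2\,\mathbb E_J\,\mathbb E_{P^J}\Big[\phi\sum_{j\in J}x_j\tilde y_j\Big].\tag{5}$$

Fix $J$ and work under $P^J$ from now on. Let $\mathcal G_j$ be generated by $\mathcal F_j$ and $(x_k)_{k\notin J}$. The signs $(x_j)_{j\in J}$ are uniform and independent of $\mathcal G_0$. We claim that
$$\mathbb E[\tilde y_j\mid\mathcal G_j,x]=0\qquad(j\in J).\tag{6}$$
For fixed $x$, the left side is proportional to the conditional mean of $\tilde y_j\prod_{k\notin J}(1+2\lambda x_k\tilde y_k)$ given $\mathcal F_j$, in the original space. Remove the factors with $k<j$ in increasing order of $k$, by conditioning on $\mathcal F_k$. Each has conditional mean one, while the remaining factors are $\mathcal F_k$-measurable. The factors with $k>j$ are $\mathcal F_j$-measurable, and $\mathbb E[\tilde y_j\mid\mathcal F_j]=0$ in the original space. This proves (6).

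**What $Q$ reveals about $x$.** For $j\in J$, let $\hat x_j=\mathbb E[x_j\mid\mathcal G_r,Q,x_{<j}]$. Given $\mathcal G_r$, the pair $(x,Q)$ is independent of $\mathcal G_0$. Hence also
$$\hat x_j=\mathbb E[x_j\mid\mathcal G_0,Q,x_{<j}].\tag{7}$$
Pinsker's inequality and the chain rule give
$$\sum_{j\in J}\mathbb E\hat x_j^2\le2\sum_{j\in J}I(x_j;Q\mid\mathcal G_r,x_{<j})\le2H(Q)\le2B\ln2.\tag{8}$$

**What $S$ reveals about $y$.** For $j\in J$, let $\hat y_j=\mathbb E[\tilde y_j\mid\mathcal G_j,x,S]$. By (6) and Pinsker's inequality,
$$\mathbb E\hat y_j^2\le2I(y_j;S\mid\mathcal G_j,x)\le2\big[H(S\mid\mathcal G_j,x)-H(S\mid\mathcal G_{j-1},x)\big].$$
The differences on the right are nonnegative for all $j\in[r]$, and they telescope. So
$$\sum_{j\in J}\mathbb E\hat y_j^2\le2B\ln2.\tag{9}$$

The key point is that
$$\hat y_j\text{ is a function of }(\mathcal G_0,Q,x_{<j}).\tag{10}$$
To see this, fix $x$ and an atom of $\mathcal G_j$. This fixes the value $c$ of $Q$ and all terms $C_k$ with $k>j$. Since we are in a group, conditioning on $S$ is then the same as conditioning on $S_j=C_0+\dots+C_j$.

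Let $\omega$ denote the atom of $\mathcal G_0$. Then $S_j=S_j(\omega,c,x_{<j})$. The law of $\omega$ given $(\mathcal G_j,x)$ equals its law given $\mathcal G_j$. So $\hat y_j$ is the mean of $\tilde y_j$, under the latter law, on a level set of $S_j(\cdot,c,x_{<j})$. It depends only on the atom of $\mathcal G_j$, on $c$, on $x_{<j}$ and on the value of $S_j$. This proves (10).

**Two orthogonal sums.** The product $\phi\cdot(x_j-\hat x_j)$ is a function of $(\mathcal G_j,x,S)$. Therefore
$$\mathbb E\Big[\phi\sum_{j\in J}x_j\tilde y_j\Big]=\mathbb E\Big[\phi\sum_{j\in J}\hat x_j\tilde y_j\Big]+\mathbb E\Big[\phi\sum_{j\in J}(x_j-\hat x_j)\hat y_j\Big].$$
Let $j<k$ be in $J$. The variable $\hat x_j\hat x_k\tilde y_k$ is a function of $(\mathcal G_j,x)$, so by (6) the terms of the first sum are orthogonal. Since $\mathbb E[\tilde y_j^2\mid\mathcal G_j,x]\le1$, that sum has second moment at most $\sum_j\mathbb E\hat x_j^2$.

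By (10), the variable $(x_j-\hat x_j)\hat y_j\hat y_k$ is a function of $(\mathcal G_0,Q,x_{<k})$. So by (7) the terms of the second sum are orthogonal too, and its second moment is at most $\sum_j\mathbb E\hat y_j^2$.

By Cauchy–Schwarz, (8) and (9), the derivative in (5) has absolute value at most $4\sqrt{2B\ln2}<5\sqrt B$. ∎

### A.4 Proof of Theorem 4.1

**The first layer.** Count the start token as part of $Z$. Define the following records.

- $u_j$ consists of $Z(j,q_j)$ and the first-layer contribution of $Z$ to the position of $q_j$. It is a function of $(Z,q_j)$ with at most $B+d$ bits.
- $v_j$ consists of the first-layer contributions of $Z$ to the position of $x_j$, for both values of $x_j$. It is a function of $Z$ with at most $2B$ bits.

Define $u_j'$ and $v_j'$ from $Z'$ in the same way. Put
$$\mathcal F_0=\sigma(Z,Z',q),\qquad\mathcal F_j=\sigma(q,v,v',u_{>j},u'_{>j})\quad(j\ge1).$$
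Then $y_j$ is $\mathcal F_{j-1}$-measurable. The first-layer state at $q_j$ is a function of $(\mathcal F_{j-1},x_{<j})$. The first-layer state at $x_j$ is a function of $(\mathcal F_n,x_{\le j})$.

**Later positions know little about $y_j$.** Let $\tau_j=\mathbb E[y_j\mid\mathcal F_j]$. We show that
$$\frac1n\sum_j\mathbb E|\tau_j|\le\gamma:=\frac{18B}{Kd}+\frac6K+\frac6d+2^{-d/6}.\tag{11}$$
In this step, information is measured in bits. On each atom of $\mathcal F_j$, let $e_j$ be $d$ minus the entropy of $Z(j,q_j)$ on that atom. Define $e'_j$ from $Z'$ in the same way.

The field $\mathcal F_j$ is generated by $q_j$ and $X_j=(q_{\ne j},v,v',u_{>j},u'_{>j})$, and $q_j$ is independent of $(Z,X_j)$. Since the entries of $Z$ are independent,
$$\mathbb Ee_j=\frac1K\sum_{k=1}^KI(Z(j,k);X_j)\le\frac1KI(Z(j,\cdot);X_j)\le\frac1KI(Z(j,\cdot);u,v\mid q,Z').$$
The rows of $Z$ are independent given $(q,Z')$. Summing over $j$ gives $\sum_j\mathbb Ee_j\le H(u,v)/K\le n(3B+d)/K$. The same bound holds for $e'_j$.

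Once $q$ is fixed, $\mathcal F_j$ records a function of $Z$ and a function of $Z'$. So the two tables are independent on each atom. We now apply the inner-product argument of Chor and Goldreich (1988). Let $P$ be the law of $Z(j,q_j)$ on an atom, and call $z$ *heavy* if $P(z)>2^{-2d/3}$. Since $t\log_2t\ge-1$ for all $t\ge0$,
$$e_j=\sum_zP(z)\log_2(2^dP(z))\ge\frac d3P(\text{heavy})-1.$$
The non-heavy part of $P$ has Euclidean norm at most $2^{-d/3}$, and the same holds for $Z'$. The matrix $((-1)^{\langle z,z'\rangle})$ has operator norm $2^{d/2}$. Hence $|\tau_j|\le3(e_j+e_j'+2)/d+2^{-d/6}$, which gives (11). Choose $c$ small enough that $\gamma\le10^{-7}$.

**The adversary.** Let $P_\lambda$ draw the prompt and queries as $D_0$ does. It then draws the outcomes independently, with means $\lambda\tilde y_j=\lambda(y_j-\tau_j)$. Set $\epsilon=1/(60\sqrt B)$. For small enough $c$, the assumption $B\le cT$ gives $\rho\le\epsilon$.

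Bounding each conditional divergence by the $\chi^2$ divergence,
$$\mathrm{KL}(P_\rho\,\|\,D_0)\le\sum_j\frac{\rho^2\,\mathbb E\tau_j^2}{1-\rho^2}\le12800\gamma.$$
So the means of a $[-1,1]$-valued variable under $P_\rho$ and $D_0$ differ by at most $160\sqrt\gamma<1/12$.

**The second layer.** Fix $j$, and apply Lemma 4.3 with $r=j-1$. Let $Q$ be the first-layer state at $q_j$. Let $C_0$ be the second-layer contribution of the prompt and the start token to this position. For $1\le k<j$, let $C_k$ be the contribution of the position of $q_k$. These variables have the dependence that the lemma requires.

The remaining contributions come from outcome positions and from the position itself. They are functions of $(\mathcal F_{j-1},x_{<j})$. Thus $\phi=a_jy_j$ is a function of $(\mathcal F_{j-1},x_{<j},S)$, and
$$\big|\mathbb E_{-\epsilon}[a_jy_j]-\mathbb E_\rho[a_jy_j]\big|\le5\sqrt B\,(\epsilon+\rho)\le\frac16.$$

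Suppose that $d_{\rm TV}(D,D_0)\le1/20$. Lemma 2.2 and (11) now give
$$\frac1n\sum_j\mathbb E_{-\epsilon}[a_j\tilde y_j]\ge\frac23-\frac1{12}-\frac16-\gamma\ge\frac13.$$
The action $a_j$ is a function of $(\mathcal F_0,x_{<j})$, so $\mathbb E_{-\epsilon}[a_jx_j]=-\epsilon\,\mathbb E_{-\epsilon}[a_j\tilde y_j]$. By (2), $\mathrm{Reg}(\mathcal M)\ge\epsilon/6=1/(360\sqrt B)$. ∎

### A.5 Proof of Theorem 4.4

**Checking a window.** In layer $L+1$, position $t-1$ uses $\Delta$ lookup heads to fetch the rounded $\pi_s^0$ and $U(\cdot,\theta_s)$ for $t-\Delta<s<t$. Take $\delta'=\delta/T$, set $\hat r_s=0$ for $s\notin[T]$, and run Algorithm 1 with
$$w_t=\frac1\Delta\sum_{u=t-\Delta+1}^t\nabla\Phi(\hat r_u+\dots+\hat r_{t-1}).$$
Sum (4) over the at most $2T$ starting points $u=2-\Delta,\dots,T$ and divide by $\Delta$. This gives
$$\sum_{t=1}^T\big[\hat r_t(a)-\langle w_t,\hat r_t\rangle\big]\le\frac{2T(\beta+5\sqrt\Delta)}\Delta,$$
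and (3) yields the regret bound. Every partial sum starting at $u\le0$ is zero or is also a partial sum starting at $1$. A union bound over $u\in[T]$ therefore gives $d_{\rm TV}(D,D_0)\le\delta$.

**Recomputing the previous state.** We let position $t$ compute the states of position $t-1$ along with its own. In the first layer it runs the heads of $\mathcal M_0$ once for each possible value of $\theta_{t-1}$. Each copy uses the query that position $t-1$ would use, and excludes position $t$. A lookup head fetches $\theta_{t-1}$ in parallel, and the token-wise map selects the correct copy.

Each later layer needs only one extra copy of the heads. After $L$ layers, position $t$ knows $\pi_t^0$ and can form $\hat r_t$. Layer $L+1$ sums these vectors, and the proof of Theorem 3.2 applies. ∎

### A.6 Proof of Theorem 5.1

Put $\kappa=(1000nLB)^2$, $W=\kappa^3$ and $V=W^L$. For $\ell\in[L]$, let $\mathcal I_\ell=([W]\times[V])^{\ell-1}\times[W]$, and let $Z_\ell:\mathcal I_\ell\to[V]$ be a uniformly random table. The prompt lists $Z_L,\dots,Z_1$ in this order, one entry per token, so $N\le2\kappa^{3L^2}$. We count the start token as part of $Z_L$.

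A query is a single token $q\in[W]^L$. It defines addresses and a sign by
$$\alpha_1=q(1),\qquad\alpha_{\ell+1}=\big(\alpha_\ell,Z_\ell(\alpha_\ell),q(\ell+1)\big),\qquad y=(-1)^{Z_L(\alpha_L)}.$$
Take $\rho=1$. The model $\mathcal M_0$ needs one lookup head per layer.

The next lemma is a distributional form of the indistinguishable decomposition of Chen, Peng and Wu (2024). Their theorem is a worst-case statement, so we include a proof.

**Lemma A.1.** *Fix $j$ and all queries other than $q=q_j$. Call the decision positions other than that of $q$ ordinary. Suppose their tokens are functions of $Y_0=(y_k)_{k\ne j}$. If $\phi\in[-1,1]$ is a function of $Y_0$ and the final states of ordinary positions, then $|\mathbb E[y_j\phi]|\le4L/\sqrt\kappa$.*

*Proof.* We construct variables $Y_1,\dots,Y_L$ and indices $J_1,\dots,J_{L-1}\in[\kappa V]$ with four properties.

(a) $(q,J_{<\ell})$ is uniform and independent of $(Y_\ell,Z_{\ge\ell})$.

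(b) $(Y_\ell,J_{<\ell})$ determines $Z_{<\ell}$ and all states at the positions of those tables.

(c) $(Y_\ell,q,J_{<\ell})$ determines $Y_0$, the states of ordinary positions through layer $\ell$, and the states at $q$ through layer $\ell-1$.

(d) $Y_\ell$ has at most $3|\mathcal I_\ell|/\kappa$ bits.

Let $Y_1$ consist of $Y_0$ and the first-layer contribution of the prompt to each ordinary position. It is a function of the tables and has at most $n+2nB\le\kappa$ bits. So (a)–(d) hold for $\ell=1$.

Given $Y_\ell$, form a list $\Lambda_\ell$ of $\kappa V$ tables. Put the true $Z_\ell$ at a uniform index $J_\ell$. Draw the other entries independently from the law of $Z_\ell$ given $(Y_\ell,Z_{>\ell})$. Then $J_\ell$ is independent of $(Y_\ell,Z_{>\ell},\Lambda_\ell)$. Let $Y_{\ell+1}$ have three parts:

1. the variable $Y_\ell$;
2. the list $\Lambda_\ell$ and, for each of its entries, all states that the positions of table $\ell$ would have with that content;
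3. for each value of $(q,J_{<\ell})$, the contribution of $Z_{>\ell}$ to each ordinary position in layer $\ell+1$, and to the position of $q$ in layer $\ell$.

By causality and (c), all three parts are functions of $(Y_\ell,Z_{>\ell},\Lambda_\ell)$. This gives (a), and part 2 gives (b). For (c), first compute the layer-$\ell$ state at $q$, and then the layer-$(\ell+1)$ states of ordinary positions. Each contribution needed is recorded in part 3 or comes from a state that is already determined.

Part 2 has at most $\kappa V|\mathcal I_\ell|(\log_2V+(L+1)B)\le\kappa^2V|\mathcal I_\ell|$ bits. Part 3 has at most $2nBV(\kappa V)^{\ell-1}\le(\kappa V)^\ell$ bits. Since $|\mathcal I_{\ell+1}|=WV|\mathcal I_\ell|=W^{\ell+1}V^\ell$, each of the three parts has at most $|\mathcal I_{\ell+1}|/\kappa$ bits. This gives (d).

For $\alpha\in\mathcal I_\ell$, let $f_\ell(\alpha)$ be the total variation distance from uniform of the law of $Z_\ell(\alpha)$ given $(Y_\ell,Z_{>\ell})$. The entries of $Z_\ell$ are independent, so $\sum_\alpha I(Z_\ell(\alpha);Y_\ell,Z_{>\ell})\le H(Y_\ell)$. By (d) and Pinsker's inequality, the average of $\mathbb Ef_\ell(\alpha)$ over $\alpha$ is at most $1.5/\sqrt\kappa$.

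The values at $\alpha$ in $\Lambda_\ell$ are $\kappa V$ independent samples from this conditional law on $[V]$. Their empirical distribution is within expected distance $0.5/\sqrt\kappa$ of it.

Let $e_\ell$ be the expected distance from uniform of the law of $\alpha_\ell$ given $Y_\ell$, so $e_1=0$. By (a), $\alpha_\ell$ has the same law given $Y_{\ell+1}$ as given $Y_\ell$. Given $Y_{\ell+1}$ and $\alpha_\ell$, the pair $(J_\ell,q(\ell+1))$ is uniform. In the law of $\alpha_{\ell+1}$, first replace $\alpha_\ell$ by a uniform address, and then replace the empirical distribution at that address by the uniform one. This shows that $e_{\ell+1}\le e_\ell+2/\sqrt\kappa$.

Finally, $\phi$ and $\alpha_L$ are functions of $(Y_L,q,J_{<L})$. By (a), the law of $Z_L$ given these variables is its law given $Y_L$. Since $V$ is even,
$$|\mathbb E[y_j\phi]|\le2\,\mathbb Ef_L(\alpha_L)\le2\big(e_L+1.5/\sqrt\kappa\big)\le4L/\sqrt\kappa.\qquad∎$$

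*Proof of Theorem 5.1.* For a vector of signs $\sigma$, let $P^\sigma$ draw the prompt and queries as $D_0$ does and set $x_k=\sigma_ky_k$. The all-plus vector gives $D_0$.

Fix $j<t\le n$. Let $\phi^\pm$ be the value of $a_ty_t$ when $x_j$ is replaced by $\pm1$. Flipping $\sigma_j$ changes $\mathbb E[a_ty_t]$ by $|\mathbb E[y_j(\phi^+-\phi^-)]|$, which is at most $8L/\sqrt\kappa$ by Lemma A.1. Flipping all the signs therefore changes it by at most $8nL/\sqrt\kappa<1/6$.

Suppose that $d_{\rm TV}(D,D_0)\le1/20$. By Lemma 2.2, the all-minus vector gives $\frac1n\sum_t\mathbb E[a_ty_t]\ge1/2$. There $x_t=-y_t$, so (2) gives $\mathrm{Reg}(\mathcal M)\ge1/4$. ∎

## B Generalization to Floating-Point Attention

Fixed-point weights saturate on large scores, such as the polynomially large scores that Mohri et al. use. This appendix shows that the separation persists without saturation.

A *floating-point head* rounds each weight $w$ to $p$ significant bits and assigns it the *level* $\lfloor(\log_2w)/p\rfloor$. If the largest level present is $e$, it keeps the terms of levels $e$ and $e-1$ and sums them exactly. Every discarded weight is less than $2^{-p}$ times the largest one. We assume $m\le2^p$.

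Lookup heads and uniform heads remain exact, so all our constructions carry over. The contribution of a set of positions now records, for each head, its top level and its sums at that level and the one below. The contributions of disjoint sets determine the contribution of their union. Choose $B=O(mp)$ large enough to encode a state, or a contribution, or one level and one position per head.

The proof of Theorem 5.1 and the first-layer analysis in Theorem 4.1 use only these facts, so they are unchanged. Only the second-layer step used the group structure.

**Theorem B.1.** *For two-layer floating-point transformers with $B\le c\min\{Kd,\sqrt T\}$, Theorem 4.1 holds with the regret bound $1/(864B)$.*

*Proof.* We replace $5\sqrt B$ by $12B$ in the application of Lemma 4.3. Let $E$ record, for each second-layer head at the reading position, the top level and the first position attaining it. Let $C_0,\dots,C_r$ be the sums at the two retained levels from the prompt (with the start token) and from each earlier query position. These now also depend on $E$. Let $S$ be their total. Then $\phi$ is a function of $(\mathcal F_r,x,E,S)$.

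Identities (5) and (6) still hold. Fix $J$. By linearity, it suffices to bound the inner expectation in (5) for sign-valued $\phi$. Let $\Pi=(Q,E,S,\phi)$, so $H(\Pi)\le(3B+1)\ln2\le3B$.

Fix $j\in J$ and condition on $(\mathcal G_j,x_{<j})$. The atom $\omega$ of $\mathcal G_0$ and the signs $x_{\ge j}$ are then independent. Let $S_j=C_0+\dots+C_j$. Every level set of $(\Pi,S_j)$ is a product set in $(\omega,x_{\ge j})$, for the following reasons.

- The value of $Q$ is a condition on $x_{\ge j}$.
- Given $Q$, the value of $E$ imposes one condition on each position. For the prompt and $q_1,\dots,q_j$, these are conditions on $\omega$. For the other positions, they are conditions on $x_{\ge j}$.
- Given $Q$ and $E$, the sum $S_j$ is a function of $\omega$, and $S-S_j$ is a function of $x_{\ge j}$.
- Given all of these, $\phi$ is a function of $x_{\ge j}$.

Hence $\omega$ and $x_{\ge j}$ stay independent given $(\Pi,S_j)$. Moreover, $S_j$ is determined by $(\mathcal G_0,x_{<j},\Pi)$, and also by $(\mathcal G_j,x,\Pi)$. It follows that $\mathbb E[\phi x_j\tilde y_j]=\mathbb E[\phi\,\bar x_j\bar y_j]$, where
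$$\bar x_j=\mathbb E[x_j\mid\mathcal G_0,x_{<j},\Pi],\qquad\bar y_j=\mathbb E[\tilde y_j\mid\mathcal G_j,x,\Pi].$$
As in (8) and (9), both $\sum_j\mathbb E\bar x_j^2$ and $\sum_j\mathbb E\bar y_j^2$ are at most $2H(\Pi)\le6B$. By Cauchy–Schwarz, the derivative in (5) has absolute value at most $12B$.

The rest of Appendix A.4 applies with $\epsilon=1/(144B)$. The assumption $B\le c\sqrt T$ ensures that $\rho\le\epsilon$. ∎

In particular, Corollary 4.2 holds for floating-point transformers, with regret $\Omega(\log^{-7}T)$.
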